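# HOW MUCH PERCEPTION DOES ONE GOOD DECISION REQUIRE?

Claude

*Autonomous unpublished manuscript*

## A Trichotomy for Relational Hypothesis Spaces

## ABSTRACT:

An individual receives independent positive examples of a phenomenon, but perceives only $k$ of the $r$ attributes of each. Afterwards he must name one state in which, with high probability, the phenomenon occurs.

We classify this problem for every relational hypothesis space over a fixed finite set of attribute values. Such a space contains the conditions that an attribute has a given value and that two attributes agree. It is closed under conjunction and under renaming, adding and forgetting attributes. There are three cases.

- If the space can express linear equations, no number of examples suffices unless all $r$ attributes are perceived.
- If it can express Horn rules but not linear equations, two attributes suffice, but every fixed $k$ requires exponentially many examples.
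- In every other space, two attributes and polynomially many examples suffice. The attributes can be observed in a fixed rotation, without knowledge of the distribution.

The bounds concern the worst-case number of examples, not computing time.

## 1. INTRODUCTION:

A firm that wants to launch a successful venture may study the successes of others. If it could inspect one of them completely, it could copy it. More often it finds out a few characteristics of one venture and a few of the next. It must then assemble a plan from fragments that were never seen together.

Schlag [1991] formulated a model of this kind, in which one binary attribute of each positive example is observed. He pointed out that such observations cannot separate the concept $\{00,11\}$ from the concept $\{01,10\}$. He therefore restricted attention to conjunctions of attribute values, and found the optimal order of observation under independence assumptions. This leaves a more basic question. For which phenomena can an individual with bounded perception learn how to decide at all, and how many examples does he need?

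The question is not the same as whether he can learn the concept. To act, he needs only one state in which the phenomenon occurs. We study this goal, which corresponds to a variant mentioned by Schlag: the individual brings the phenomenon about by fixing the attributes himself. We allow arbitrary dependence between the attributes, any finite set of values, and a small probability of error.

For hypothesis spaces closed under conjunction and under forgetting attributes, in the sense made precise below, there are exactly two obstacles. The first is the ability to count, as in "an even number of the attributes are present". It defeats every bound on perception. The second is the ability to chain inferences, as in "if these two attributes are absent, so is that one". It leaves a good decision possible, but makes the required number of examples exponential.

The main result is that nothing else goes wrong. Without these two abilities, polynomially many observations of pairs of attributes suffice. This holds even when the concepts involve conditions on arbitrarily many attributes at once, which observations of pairs cannot identify.

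The difficulty lies in rare values. Any sample divides the values into those seen and those missed, and some values will be close to the dividing line. A line far from all the frequencies can always be found, but it may lie at an exponentially small frequency. We show that, without the two obstacles, examples can be combined so as to make the line sharp wherever this matters for the decision, at polynomial cost.

## 2. THE MODEL:

Fix a finite set $A$ of at least two values. An **item** is a vector $x\in A^r$, and $x_i$ is its $i$-th attribute.

A **relational hypothesis space** is a sequence $F=(F_r)_{r\ge1}$, where $F_r$ is a family of subsets of $A^r$, such that:

- $F_1$ contains $\{a\}$ for each $a\in A$, and $F_2$ contains the equality relation;
- $F$ is closed under intersection, permuting attributes, adding an unrestricted attribute, and projecting an attribute away.

Nonempty members of $F$ are called **concepts**. Every collection of conditions generates such a space. We do not assume that finitely many conditions generate it.

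The game has three phases.

(INITIAL PHASE) There is a distribution $\pi$ on $A^r$ with full support. Nature selects a concept $R\in F_r$.

(LEARNING PHASE) In each of $n$ rounds the individual selects at most $k$ attributes. He may randomize and may use his past observations. A fresh item is drawn from $\pi(\cdot\mid R)$, and he sees its values on the selected attributes.

(DECISION PHASE) He names an item $u$. The decision is **good** if $u\in R$.

Let $n_k(r,\delta)$ be the least $n$ such that, for every $\pi$, some procedure makes a good decision with probability at least $1-\delta$ for every concept in $F_r$. If there is no such $n$, put $n_k(r,\delta)=\infty$. Throughout, $0<\delta\le1/4$.

This definition lets the individual know $\pi$, which strengthens the lower bounds. The procedures we construct do not use $\pi$. With full perception one example is enough.

Some probability of error has to be allowed if interesting spaces are to be covered. Suppose every projection of $u$ onto $k$ attributes occurs in $R$. Then each history that can arise under the concept $\{u\}$ can also arise under $R$. An individual who insists on certainty can therefore act under $\{u\}$ only if $u\in R$. So certainty requires every concept to be determined by its projections onto $k$ attributes, the situation studied by Baker and Pixley [1975].

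Distances between distributions are measured in total variation. A **$k$-marginal** is a marginal distribution on at most $k$ attributes.

## 3. THE CLASSIFICATION:

Both obstacles may be hidden in a coarsening of some of the values. Formally, consider a surjection $\varphi$ defined on a subset $A'\subseteq A$, and apply it attribute by attribute.

$F$ **can count** if, for some such $\varphi$ onto a nontrivial abelian group $\Gamma$,
$$\{x\in (A')^r:\ \varphi(x_1)+\dots+\varphi(x_r)=g\}\in F_r\qquad\text{for all } r \text{ and all } g\in\Gamma .$$

$F$ **can chain** if, for some such $\varphi$ onto $\{0,1\}$, we have $\varphi^{-1}(V)\in F_r$ for all $r$ and every $V\subseteq\{0,1\}^r$ closed under coordinatewise maximum. Up to exchanging $0$ and $1$, these $V$ are the sets defined by Horn rules.

**THEOREM 1:**

Let $F$ be a relational hypothesis space. There is a constant $C$, depending only on $F$, such that the following holds for all $r\ge2$.

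(i) If $F$ can count, then $n_k(r,\delta)=\infty$ for every $k<r$.

(ii) If $F$ can chain but cannot count, then
$$n_2(r,\delta)\le r^{Cr}\log(1/\delta),\qquad\text{and}\qquad n_k(r,\delta)\ge 2^{\,r/(8k^2)-4}\ \text{ whenever } r\ge16k^2 .$$

(iii) If $F$ can neither count nor chain, then
$$n_2(r,\delta)\le r^{C}\log(1/\delta).$$

The upper bounds are achieved by observing all pairs of attributes equally often.

The upper bounds rest on a statement that does not mention learning. All concepts that are approximately compatible with the same data on pairs have an item in common.

**THEOREM 2:**

Let $F$ be a relational hypothesis space that cannot count. There is a constant $C$ with the following property. For $r\ge 2$, put $\eta=r^{-C}$ if $F$ cannot chain, and $\eta=r^{-Cr}$ otherwise.

Then for every distribution $\mu$ on $A^r$ there is an item $u(\mu)$ that belongs to every concept carrying a distribution whose 2-marginals are all within $\eta$ of those of $\mu$.

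EXAMPLE: Let $A=\{0,1\}$. Allow conjunctions of the conditions "$x_i=0$", "$x_i\le x_j$" and "at least one attribute in the list $I$ equals 1", for lists of any length. No bounded perception gives certainty in this space.

Nevertheless a good decision is easy to find. Choose a cutoff in $(0,1/r)$ that lies in the middle of a largest gap between the observed frequencies of ones. Set to 1 the attributes whose frequency exceeds the cutoff. Estimates with error of order $1/r^2$ are accurate enough.

Now also allow the condition "if $x_i=x_j=0$ then $x_l=0$". The space moves from case (iii) to case (ii).

Sections 4 to 7 prove the upper bounds. Section 8 proves the lower bounds and determines when a single attribute is enough.

## 4. STABLE VALUES:

New positive items can be made from old ones. Let $\mathbf A$ be the algebra on $A$ consisting of all operations under which, applied attribute by attribute, every member of $F$ is closed. The concepts in $F_r$ are exactly the subalgebras of $\mathbf A^r$ (Geiger [1968], Bodnarchuk et al. [1969]). Since singletons are concepts, every operation is idempotent: $t(a,\dots,a)=a$. In particular, congruence classes are subalgebras.

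Let $\mathcal V$ be the class of homomorphic images of subalgebras of finite powers of $\mathbf A$. All algebras are nonempty. We write $K\le M$ for "subalgebra", $\mathrm{Sg}(X)$ for the subalgebra generated by $X$, and $M\vee M'$ for the join $\mathrm{Sg}(M\cup M')$. A polynomial is a term operation with some arguments fixed to constants.

The algebra of $n$-ary term operations of $\mathbf A$ is denoted by $T_n$, and belongs to $\mathcal V$. We write $x,y$ for the two projections, which generate $T_2$.

We use four known results. The "types" in them are those of Hobby and McKenzie [1988]. They serve only to connect the first fact with the other three.

**FACT 1:** If $F$ cannot count, then $\mathcal V$ omits types 1 and 2. If in addition $F$ cannot chain, then $\mathcal V$ also omits type 5.

Indeed, suppose type 1 or 2 occurs. By Valeriote [2009, Proposition 3.1] and Szendrei [1992], some subalgebra of $\mathbf A$ has a nontrivial quotient that is affine over an abelian group, or a two-element quotient whose operations are projections. Then $F$ can count. If type 5 occurs, the same results give either a quotient of the latter kind or a two-element semilattice. With a semilattice quotient, $F$ can chain.

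**FACT 2** (Jovanović et al. [2016]): If $\mathcal V$ omits types 1 and 2, there is a term $w$ with
$$w(y,x,x,x)=w(x,y,x,x)=w(x,x,y,x)=w(x,x,x,y)=w(y,y,x,x).$$

**FACT 3** (Hobby and McKenzie [1988, Chapters 2, 4 and 5]): A finite simple algebra $G$ of type 3 or 4 is connected by two-element subsets on which polynomials induce both lattice operations. Hence, if $\emptyset\ne E\subsetneq G$, there are $a\in E$, $b\notin E$ and a polynomial $g$ with
$$g(a,b)=g(b,a)=a,\qquad g(b,b)=b.$$

The last fact needs some terminology. A subalgebra $D\le G$ is **absorbing** if some term takes its value in $D$ whenever all but at most one of its arguments lie in $D$. It is **binary absorbing** if this term is binary. It is **central** if it is absorbing and, for all $a\in G\setminus D$,
$$(a,a)\notin\mathrm{Sg}\big((\{a\}\times D)\cup(D\times D)\cup(D\times\{a\})\big).$$
Each of these properties passes from $D\le G$ to $D\cap K\le K$, for any $K\le G$ that meets $D$.

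**FACT 4** (Brady [2022, Section 3.15, in particular Theorem 3.15.6 and the construction proving it], building on Zhuk [2021]): Suppose $\mathcal V$ omits types 1 and 2. After restricting to a suitable fixed set of term operations, one can define a relation $C\prec G$, read "$C$ is a stable subalgebra of $G$", on the finite algebras of the resulting variety. It has these properties.

(S1) The relation $\prec$ is reflexive and transitive.

(S2) If $C,D\prec G$ and $C\cap D\neq\emptyset$, then $C\cap D\prec C$.

(S3) Images and preimages of stable subalgebras under surjective homomorphisms are stable.

(S4) Pairwise intersecting stable subalgebras of $G$ have a common element.

(S5) Every $G$ has a **stable element**, that is, an $s$ with $\{s\}\prec G$.

(S6) If $C\prec G$, there is a chain $G=G_0\succ G_1\succ\dots\succ G_l=C$ in which each $G_{j+1}$ (a) contains a binary absorbing subalgebra of $G_j$, or (b) is central in $G_j$, or (c) is a congruence class of $G_j$. All subalgebras of the kinds (a) and (b) are stable.

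(S7) Every binary absorbing $D\le G$ is strongly absorbing. We use only this consequence: every term has a position in which an argument from $D$ forces the value into $D$.

We fix this relation. Subalgebras and homomorphisms of $\mathcal V$ remain such under the restricted operations, so Fact 4 applies to them. Stability always refers to the restricted operations. Outside Lemma 1, all other notions refer to all operations.

For $s\in G$, let $\mathrm{cl}_G(s)$ be the smallest stable subalgebra containing $s$. It exists by (S1) and (S2). This closure and its behavior under homomorphisms also appear in Yoshida [2026].

Part (b) of the next lemma says that an element can lose its stability only by way of new elements.

**LEMMA 1:**

(a) If $h:G\to G'$ is a surjective homomorphism, then $h(\mathrm{cl}_G(s))=\mathrm{cl}_{G'}(h(s))$. Moreover, $h$ maps the stable elements of $G$ onto those of $G'$.

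(b) Let $K\le M$ and let $s$ be stable in $K$. If $\mathrm{cl}_M(s)\subseteq K$, then $s$ is stable in $M$.

PROOF:

(a) The two inclusions follow from the two halves of (S3). Stable elements have stable images. The preimage of a stable element is stable, and contains a stable element of $G$ by (S5) and (S1).

(b) We first show that a binary absorbing $D\le G$ meets every $C\prec G$. By (S7), the set $(D\times G)\cup(G\times D)$ is a subalgebra of $G^2$. It contains the binary absorbing subalgebra $D\times G$, so it is stable. The sets $C\times G$ and $G\times C$ are stable by (S3). These three sets meet pairwise, and a common element, given by (S4), has a coordinate in $C\cap D$.

Now put $C=\mathrm{cl}_M(s)$, and take a chain $M=M_0\succ\dots\succ M_l=C$ as in (S6). Let $K_j=K\cap M_j$, which contains $C$. We show by induction that $K_j\prec K$. Given this for $j$, the element $s$ is stable in $K_j$ by (S2). There are three cases.

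- $M_{j+1}$ contains a binary absorbing $D\le M_j$. Then $D$ meets $C$. So $K_{j+1}$ contains the binary absorbing subalgebra $D\cap K_j$ of $K_j$.
- $M_{j+1}$ is central in $M_j$. Then $K_{j+1}$ is central in $K_j$.
- $M_{j+1}$ is a congruence class. Then $K_{j+1}$ is the preimage of the image of $s$ in a quotient of $K_j$, and (S3) applies.

In each case $K_{j+1}\prec K_j$. Thus $C=K_l\prec K$. By (S2), $s$ is stable in $C$, and hence in $M$.

\* \* \* \*

Suppose we know only that the possible values of an attribute include $K$ and are included in $B$. This ignorance will turn out to be harmless if the values in between cannot upset a stable choice.

Formally, call a pair $K\le B$ **firm** if every stable element of $K$ is stable in every $M$ with $K\le M\le B$. The pair $(K,K)$ is firm. If $(K,B)$ is firm, so is $(K,M)$ for every intermediate $M$.

## 5. RULES FOR COMBINING EVIDENCE:

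In this section $F$ can neither count nor chain.

Think of $K$ as the familiar values of an attribute, and of $M_1,M_2\ge K$ as the values found in two samples. Pooling the samples gives something new if either of them does. We need an operation that gives something new only if both do. The following lemma is its source, and is the only place where the inability to chain is used.

**LEMMA 2:**

Let $E\le T_2$ contain $x$ but not $y$. Then there is a ternary term $d$ with
$$d(x,x,y)\in E,\qquad d(x,y,x)\in E,\qquad d(x,y,y)\notin E .$$

PROOF:

Suppose not. The triples $(d(x,x,y),d(x,y,x),d(x,y,y))$ form a subalgebra $Q\le T_2^3$. Whenever the first two entries of a triple in $Q$ lie in $E$, so does the third.

Take $w$ from Fact 2. For $I\subseteq\{1,2,3,4\}$, let $w_I\in T_2$ be $w$ with $y$ in the positions $I$ and $x$ elsewhere. For disjoint $I,I'$ we have $(w_I,w_{I'},w_{I\cup I'})\in Q$. Let $c$ be the common value of the four $w_{\{i\}}$ and of $w_{\{1,2\}}$. Then $(c,c,c)\in Q$. Also $c\notin E$, since otherwise taking unions would give $y=w_{\{1,2,3,4\}}\in E$.

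The algebra $Q$ also contains $(x,x,x)$, $(x,c,c)$ and $(c,x,c)$. Hence it contains $(e,e,e)$ for all $e\in\mathrm{Sg}(x,c)$. It therefore contains $(g(x,c),g(c,x),g(c,c))$ for every binary polynomial $g$ of $\mathrm{Sg}(x,c)$.

For $G\in\mathcal V$ and $X\subseteq G$, call a pair $(a,b)\in X\times(G\setminus X)$ **rigid** if every binary polynomial $g$ of $G$ satisfies
$$g(a,b),\,g(b,a)\in X\ \Longrightarrow\ g(b,b)\in X .$$
We have just found a rigid pair, namely $(x,c)$ in $\mathrm{Sg}(x,c)$. Choose $G$, $X$ and a rigid pair $(a,b)$ with $|G|$ minimal.

By minimality, every rigid pair generates $G$. Also, if a unary polynomial maps a rigid pair into $X\times(G\setminus X)$, the image is rigid.

Let $a'\in X$ and $b'\notin X$. Write $a'=t(a,b)$ for a term $t$. The polynomial $t(\cdot,b)$ maps $(a,b)$ to $(a',b)$, so this pair is rigid and generates $G$. Write $b'=t'(a',b)$. The polynomial $t'(a',\cdot)$ maps $(a',b)$ to $(a',b')$. So every pair in $X\times(G\setminus X)$ is rigid and generates $G$.

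Take a maximal proper congruence of $G$. Its classes are proper subalgebras, so $X$ is a union of classes. The quotient is simple, and has type 3 or 4 by Fact 1. Lift the pair and the polynomial given by Fact 3 to $G$. This gives a pair in $X\times(G\setminus X)$ that is not rigid, a contradiction.

\* \* \* \*

Samples must be combined in a way that does not depend on the values in them, since the same combination will be applied to all attributes.

Formally, an $m$-ary **rule** $\rho$ assigns a subalgebra $\rho(K;M_1,\dots,M_m)$ to all subalgebras $K\le M_1,\dots,M_m$ of any $G\in\mathcal V$, subject to three conditions:

- $K\le\rho(K;M_1,\dots,M_m)\le M_1\vee\dots\vee M_m$;
- $\rho$ is increasing in each $M_j$;
- $h(\rho(K;M_1,\dots,M_m))=\rho(hK;hM_1,\dots,hM_m)$ for every homomorphism $h$.

The join is a rule. Composing rules, with the same $K$ throughout, gives a rule.

For $s$ stable in $K$, put
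$$Z_M(s)=\bigcup_{K\le M'\le M}\mathrm{cl}_{M'}(s).$$
Note that $Z_K(s)=\{s\}$. For a set $H$ of $(m+1)$-ary terms, define
$$\rho_H(K;M_1,\dots,M_m)=\mathrm{Sg}\Big(K\cup\{t(s,z_1,\dots,z_m):\ t\in H,\ s\text{ stable in }K,\ z_j\in Z_{M_j}(s)\}\Big).$$
Write $J$ for $\rho_{T_2}$.

**LEMMA 3:**

Each $\rho_H$ is a rule. If $(K,M)$ is firm, then $J(K;M)=K$. If $(K,M)$ is not firm, then neither is $(K,J(K;M))$.

PROOF:

Only the third condition on a rule needs checking. The subalgebras between $hK$ and $hM$ are exactly the images of those between $K$ and $M$. By Lemma 1(a), $h$ maps the stable elements of $K$ onto those of $hK$, and $h(Z_M(s))=Z_{hM}(h(s))$. Since $h$ commutes with terms and with generation, the condition follows.

If $(K,M)$ is firm, then every $Z_M(s)$ equals $\{s\}$, so $J(K;M)=K$.

Otherwise some $s$ is stable in $K$ but not in some intermediate $M'$. Put $M''=\mathrm{Sg}(K\cup\mathrm{cl}_{M'}(s))$. It lies in both $M'$ and $J(K;M)$. By Lemma 1(b), applied to $M''\le M'$, the element $s$ is not stable in $M''$.

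\* \* \* \*

For the rest of this section, fix $K$ and omit it from the arguments of rules. Let $[K,B]$ be the set of subalgebras between $K$ and $B$.

**LEMMA 4:**

Let $(K,B)$ not be firm, and let $m\ge1$. There is an $m$-ary rule $\alpha$ such that

- $(K,\alpha(B,\dots,B))$ is not firm;
- $\alpha(M_1,\dots,M_m)=K$ whenever all $M_j\in[K,B]$ and at least one of them equals $K$.

PROOF:

First let $m=2$. Choose $E\le T_2$ maximal subject to $x\in E$ and $(K,\rho_E(B))$ being firm. The subalgebra $\{x\}$ qualifies. By Lemma 3, $T_2$ does not, so $y\notin E$.

Take $d$ from Lemma 2. Let $H$ consist of $d(x_1,x_2,x_3)$ and all $t(x_1,x_2)$ with $t\in E$, regarded as ternary terms.

Let $M\in[K,B]$. Since $d(x,x,y)$ and $d(x,y,x)$ belong to $E$, both $\rho_H(K,M)$ and $\rho_H(M,K)$ lie in $\rho_E(B)$. So each forms a firm pair with $K$.

On the other hand, taking $z_1=z_2$ shows that $\rho_H(B,B)$ contains $\rho_{E'}(B)$, where $E'=\mathrm{Sg}(E\cup\{d(x,y,y)\})$. By the maximality of $E$, it does not form a firm pair with $K$. By Lemma 3, $\alpha=J\circ\rho_H$ has both properties.

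Next suppose $\alpha$ works for $m$, and put $B'=\alpha(B,\dots,B)$. Apply $\alpha$ to each half of $2m$ arguments. Both results lie in $[K,B']$. Combine them by the binary rule for the pair $(K,B')$. This gives a rule for $2m$. The remaining arities are obtained by repeating arguments.

\* \* \* \*

Lemma 4 says nothing about most combinations of arguments. A minimality argument now gives rules whose behavior is known on all of them.

**LEMMA 5:**

Let $(K,B)$ not be firm. There is a family $\Delta$ of subsets of $[K,B]$, closed under taking subsets and with $\{B\}\in\Delta$, that has the following property. For every $\ell\ge|[K,B]|$, some $\ell$-ary rule $\rho_\ell$ satisfies
$$\rho_\ell(M_1,\dots,M_\ell)\neq K\iff\{M_1,\dots,M_\ell\}\in\Delta$$
for all $M_1,\dots,M_\ell\in[K,B]$.

PROOF:

Call a family $\Delta$ that is closed under subsets **admissible** if, in every arity, there is a rule $\rho$ such that

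- $(K,\rho(B,\dots,B))$ is not firm;
- $\rho$ takes the value $K$ on every list from $[K,B]$ whose set of entries is not in $\Delta$.

The family of all subsets is admissible, as the join shows. Every admissible family contains $\{B\}$. Choose a minimal admissible $\Delta$, and let $\rho_\ell$ be a corresponding rule of arity $\ell\ge|[K,B]|$.

Suppose $\rho_\ell$ takes the value $K$ on a list whose set of entries $X$ belongs to $\Delta$. Obtain $\Delta'$ from $\Delta$ by deleting $X$ and all its supersets. For any $m$, define
$$\rho'(M_1,\dots,M_m)=\alpha\Big(\rho_\ell(M_{f(1)},\dots,M_{f(\ell)}):\ f\in\{1,\dots,m\}^\ell\Big).$$
Here $\alpha$ is the rule of arity $m^\ell$ given by Lemma 4 for the pair $(K,\rho_\ell(B,\dots,B))$. Then $(K,\rho'(B,\dots,B))$ is not firm.

Suppose $\{M_1,\dots,M_m\}\notin\Delta'$. If this set is not in $\Delta$, choose $f$ so that the list $M_{f(1)},\dots,M_{f(\ell)}$ exhausts it. Otherwise the set contains $X$, and we choose $f$ to reproduce the list from which $X$ came. Either way one argument of $\alpha$ is $K$, so $\rho'$ takes the value $K$.

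Thus $\Delta'$ is admissible, which contradicts minimality.

\* \* \* \*

## 6. SAMPLING SCHEMES:

We now consider what could be built from $n$ complete examples. The individual never carries out these constructions. They are used to prove that a certain item is positive.

A **scheme** of length $n$ is a subalgebra $S\le T_n$. For a distribution $p$ on $A$, draw $c\in A^n$ with independent entries of law $p$, and put
$$S[p]=\{t(c):t\in S\}.$$
This is a random subalgebra of $\mathbf A$. Schemes in the same variables are evaluated at the same $c$.

Evaluation at $c$ is a homomorphism $T_n\to\mathbf A$. Hence **a rule applied to schemes gives a scheme, whose value is that rule applied to their values.**

Let $S^{(L)}\le T_{nL}$ be the join of $L$ copies of $S$ on disjoint sets of variables, the first copy being $S$ itself. Its value is the join of $L$ independent copies of $S[p]$.

Unused variables may be added to any scheme. When $S'\le S^{(L)}$, we give $S'$ the length of $S^{(L)}$, so that $S'^{(L')}\le S^{(LL')}$.

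For a single attribute, most sample sizes give a predictable value. The next lemma holds for every $F$.

**LEMMA 6:**

Fix $S$, $p$ and an integer $\Lambda>|A|$. For all but at most $|A|$ integers $t\ge1$, there is $K\le\mathbf A$ with
$$P\big(S^{(\Lambda^{2t})}[p]=K\big)\ge1-|A|/\Lambda .$$

PROOF:

Put $q_a=P(a\in S[p])$. The intervals $(\Lambda^{-2t-1},\Lambda^{-2t+1}]$ are disjoint, so all but at most $|A|$ of them contain no $q_a$. Take such a $t$. Let $K$ be generated by the values with $q_a>\Lambda^{-2t+1}$. There is at least one such value, since some $q_a\ge1/|A|$.

Each of these values is missed by all the copies with probability at most $e^{-\Lambda}\le1/\Lambda$. Each other value occurs in some copy with probability at most $1/\Lambda$. If none of these events happens, the join is $K$.

\* \* \* \*

The exceptional $t$ differ between attributes. A common $t$ for $r$ attributes may be of order $r$, which makes the length exponential. The next lemma avoids this. It narrows the uncertainty about many attributes simultaneously, at polynomial cost.

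For the rest of this section $F$ can neither count nor chain. Let $N_*>|A|$ be a sufficiently large integer depending only on $|A|$.

**LEMMA 7:**

Let $K\le B\le\mathbf A$, where $(K,B)$ is not firm, and let $N\ge N_*$ be an integer. Consider at most $N$ distributions $p_i$, and schemes $\beta\le\sigma$ with
$$P\big(\beta[p_i]=K\text{ and }\sigma[p_i]\subseteq B\big)\ge1-N^{-9}\quad\text{for all }i .$$
Then there are a scheme $\sigma'$ with $\sigma\le\sigma'\le\sigma^{(N^7)}$, and subalgebras $K\le K_i\le B_i\le B$, such that for all $i$
$$|B_i|-|K_i|<|B|-|K|\qquad\text{and}\qquad P\big(K_i\subseteq\sigma'[p_i]\subseteq B_i\big)\ge1-1/N .$$

PROOF:

For each $i$, condition on the event in the hypothesis holding in all $N^7$ copies of $\sigma$. This fails with probability at most $N^{-2}$. The copies remain independent and identically distributed. Probabilities below are conditional on this event.

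Put $m=N^3$. Take a copy $\beta_0$ of $\beta$ and copies $W_1,\dots,W_m$ of $\sigma^{(N^2)}$, all on disjoint variables. Under $p_i$, the values $M_j=W_j[p_i]$ are independent and identically distributed in $[K,B]$. With $\Delta$ from Lemma 5, define
$$a_i=\max_{X\in\Delta}P(M_1\in X),\qquad Y=\max_{X\in\Delta}|\{j:M_j\in X\}| .$$
By Hoeffding's inequality, $|Y-a_im|\le m/(10N)$ except with probability $2|\Delta|e^{-N/50}$.

Choose an integer $\ell\in[m/3,2m/3]$ such that $|\ell-a_im|>m/(10N)$ for all $i$. This is possible, because at most $m/5+N$ integers are excluded. Define the scheme
$$\Theta=\bigvee_{j_1<\dots<j_\ell}\rho_\ell\big(\beta_0;\ \beta_0\vee W_{j_1},\dots,\beta_0\vee W_{j_\ell}\big).$$
Since $\Delta$ is closed under subsets, Lemma 5 gives
$$\Theta[p_i]\ne K\iff Y\ge\ell .$$

Let $\sigma'$ be the join of $\sigma$ and $N$ copies of $\Theta$ on fresh variables. It uses $1+N(1+N^5)\le N^7$ copies of $\sigma$, and its value lies in $[K,B]$.

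*Case 1: $a_im>\ell$.* Then $\Theta[p_i]\ne K$ with probability at least $1/2$. So some fixed $a\in B\setminus K$ belongs to $\Theta[p_i]$ with probability at least $1/(2|A|)$. It belongs to $\sigma'[p_i]$ except with probability $e^{-N/(2|A|)}$. Take $K_i=\mathrm{Sg}(K\cup\{a\})$ and $B_i=B$.

*Case 2: $a_im<\ell$.* Except with probability $2N|\Delta|e^{-N/50}$, all copies of $\Theta$ have the value $K$, and then $\sigma'[p_i]=\sigma[p_i]$.

Take $K_i=K$. Let $B_i$ be generated by the values $a$ with $P(a\in\sigma[p_i])\ge N^{-3/2}$. Then $K\le B_i\le B$, and $\sigma[p_i]\subseteq B_i$ except with probability $|A|N^{-3/2}$.

Also $M_1\supseteq B_i$ except with probability $|A|e^{-\sqrt N}$. But $\{B\}\in\Delta$ gives $P(M_1=B)\le a_i<2/3$. Hence $B_i\ne B$.

In both cases the errors, including the initial $N^{-2}$, sum to less than $1/N$ when $N\ge N_*$.

\* \* \* \*

We repeat this step until only harmless uncertainty is left. Say that a chain of schemes $S_0\le\dots\le S_m$ **settles** $p$ with error $\varepsilon$ if, for some $j$ and some firm pair $(K,B)$,
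$$P\big(S_j[p]=K\text{ and }S_m[p]\subseteq B\big)\ge1-\varepsilon .$$
Different attributes may be settled at different places in the chain.

**LEMMA 8:**

For every $d\ge0$ there is an integer $c=c(d)$ with the following property. Let $N\ge N_*$ be an integer. Consider at most $N$ distributions $p_i$, subalgebras $B_i\le\mathbf A$, and possibly empty sets $K_i\subseteq B_i$ with $|B_i|-|K_i|\le d$. Suppose a scheme $S$ satisfies
$$P\big(K_i\subseteq S[p_i]\subseteq B_i\big)\ge1-N^{-c}\quad\text{for all }i.$$
Then some chain $S=S_0\le\dots\le S_m\le S^{(N^c)}$ settles every $p_i$ with error $1/N$.

PROOF:

We use induction on $d$. For $d=0$, take $c=1$ and the chain consisting of $S$.

Let $d\ge1$, $c'=c(d-1)$ and $e=8c'$. Let $g$ be the number of triples $(t,K,B)$ with $1\le t\le|A|+1$ and $K\le B\le\mathbf A$. Put
$$N_h=N^{(e+1)^{g-h}}\quad(0\le h\le g),\qquad\Lambda=N_0^2 .$$
Thus $N_g=N$ and $N_h^e=N_{h-1}/N_h$. Take $c=2(e+1)^g(2|A|+4)$, so that $N^c=\Lambda^{2|A|+4}$.

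*Step 1: forming classes.* Let $\beta_t=S^{(\Lambda^{2t})}$ for $1\le t\le|A|+1$, and let $\Omega=S^{(\Lambda^{2|A|+3})}$. By Lemma 6 and a union bound over the copies of $S$, for every $i$ there are $t(i)\le|A|+1$ and a subalgebra $K_i'$ with
$$P\big(\beta_{t(i)}[p_i]=K'_i\text{ and }\Omega[p_i]\subseteq B_i\big)\ge1-(|A|+1)/\Lambda. \tag{1}$$
This event meets the event $K_i\subseteq S[p_i]$, so $K_i\subseteq K_i'\subseteq B_i$.

Divide the indices into $g$ classes according to the triple $(t(i),K_i',B_i)$.

*Step 2: treating the classes in turn.* Put $\sigma_0=\beta_{|A|+1}$, and begin the chain with $S\le\beta_1\le\dots\le\sigma_0$. For $h=1,\dots,g$ we extend it to a scheme $\sigma_h$ with
$$\sigma_{h-1}\le\sigma_h\le\sigma_{h-1}^{(N_h^e)} . \tag{2}$$
The product of all the factors $N_h^e$ is at most $\Lambda$. So all these schemes lie in $\Omega$.

Let class $h$ have the triple $(t,K,B)$. If the class is empty or $(K,B)$ is firm, put $\sigma_h=\sigma_{h-1}$.

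Otherwise apply Lemma 7 to this class and to $\beta_t\le\sigma_{h-1}$, with $N_h^{c'}$ in place of $N$. Its hypothesis follows from (1), because
$$\Lambda\ge N_h^{16c'+2}\ge(|A|+1)N_h^{9c'}.$$
We obtain a scheme $\sigma'$ between $\sigma_{h-1}$ and $\sigma_{h-1}^{(N_h^{7c'})}$. For each member of the class, its value lies between bounds whose sizes differ by at most $d-1$, except with probability $N_h^{-c'}$.

Apply the induction hypothesis to $\sigma'$ and this class, with $N_h$ in place of $N$. It gives a chain starting at $\sigma'$ that settles the class with error $1/N_h$. Append this chain, and call its last member $\sigma_h$. Then (2) holds.

*Step 3: later steps do not undo earlier ones.* Classes with a firm pair are settled by (1).

For any other class $h$, (2) gives $\sigma_g\le\sigma_h^{(N_h/N)}$. For a member of this class, the settling event from Step 2 holds in all $N_h/N$ copies of $\sigma_h$ with probability at least $1-1/N$. The upper bound in that event is a subalgebra, so it then contains the value of $\sigma_g$. Hence the whole chain settles that member with error $1/N$.

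\* \* \* \*

## 7. DECIDING FROM PAIRS OF ATTRIBUTES:

The item $u(\mu)$ is found by simulating examples from $\mu$ and moving up the chain. When an attribute is settled, it is given a stable value, which is never changed again.

PROOF of theorem 2:

Let $p_1,\dots,p_r$ be the marginals of $\mu$ on the single attributes, and put $N=\max(N_*,12|A|^2r^3)$. We first obtain a chain $S_0\le\dots\le S_m\le T_n$ that settles every $p_i$ with error $1/N$.

- If $F$ cannot chain, use Lemma 8 with $S=T_1$, $K_i=\emptyset$, $B_i=A$ and $d=|A|$. This gives $n=N^{c(|A|)}$.
- Otherwise use Lemma 6 with $S=T_1$ and $\Lambda=|A|N$. Some $t\le r|A|+1$ works for all attributes. Since every pair $(K,K)$ is firm, a single scheme of length $n=\Lambda^{2t}$ suffices.

For a suitable $C$, we have $\eta\le1/(nN)$ in either case. Let $j(i)$ be the index and $(K_i,B_i)$ the firm pair with which $p_i$ is settled.

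Given a sample $\xi^1,\dots,\xi^n$ of items, put
$$P_j=\{t(\xi^1,\dots,\xi^n):t\in S_j\}\le\mathbf A^r .$$
Call the sample **regular** if, for all $i$,
$$\mathrm{pr}_iP_{j(i)}=K_i\quad\text{and}\quad\mathrm{pr}_iP_m\subseteq B_i .$$
The $i$-th condition depends only on the $i$-th attribute of the sample.

A **pattern** is an assignment of values to two distinct attributes. Whether it occurs in $P_m$ depends only on those two attributes of the sample. Call a pattern **likely** if, for a sample from $\mu$, it occurs in $P_m$ with probability at least $\theta=1/(4r^2|A|^2)$.

*Choice of the item.* With probability at least $1-r/N-1/4>0$, a sample from $\mu$ is regular and all patterns occurring in $P_m$ are likely. Fix such a sample.

We construct $u^j\in P_j$ so that $u^j_i$ is a stable element of $K_i$ whenever $j(i)\le j$. At step $j$, let
$$G_j=\{v\in P_j:\ v_i=u^{j-1}_i\text{ for all }i\text{ with }j(i)<j\},$$
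where $G_0=P_0$. For $j\ge1$ this set contains $u^{j-1}$.

If $j(i)<j$, then $\mathrm{pr}_iP_j\in[K_i,B_i]$. By firmness, $u_i^{j-1}$ is stable in $\mathrm{pr}_iP_j$. So $G_j\prec P_j$ by (S1)–(S3). Choose a stable element $u^j$ of $G_j$. It is stable in $P_j$. For the attributes with $j(i)=j$, (S3) shows that $u^j_i$ is stable in $\mathrm{pr}_iP_j=K_i$.

Put $u=u(\mu)=u^m$. Every $u_i$ is stable in $K_i$, and every pattern of $u$ is likely.

*The item is positive.* Let the concept $R$ carry a distribution $\nu$ whose 2-marginals are within $\eta$ of those of $\mu$. Draw the sample from $\nu$ instead. Then $P_m\subseteq R$.

The probability of any event depending on at most two attributes of the sample changes by at most $n\eta\le1/N$. So the sample is regular with probability at least $1-2r/N$. A given pattern of $u$ occurs in $P_m$ with probability at least $\theta-1/N>2r/N$.

Hence, for each pattern of $u$, there is a regular sample from $R$ whose $P_m$ contains that pattern. Let $R'\le R$ be the join of these algebras. Then $\mathrm{pr}_iR'\in[K_i,B_i]$, so $u_i$ is stable in $\mathrm{pr}_iR'$.

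The sets $\{v\in R':v_i=u_i\}$ are therefore stable in $R'$. They meet pairwise, because all patterns of $u$ occur in $R'$. By (S4) they have a common element. This element is $u$, so $u\in R$.

\* \* \* \*

PROOF of the upper bounds in theorem 1:

Let $\nu=\pi(\cdot\mid R)$, and take $\eta$ from Theorem 2. Observe each pair of attributes $O(\eta^{-2}\log(r/\delta))$ times. By Hoeffding's inequality, with probability at least $1-\delta$, all the empirical distributions of pairs are within $\eta/2$ of the true ones.

The individual chooses any $\mu$ whose marginals on pairs are within $\eta/2$ of the empirical ones, and names $u(\mu)$. On the event just described such a $\mu$ exists, since $\nu$ is one. Theorem 2 then gives $u(\mu)\in R$.

\* \* \* \*

## 8. LOWER BOUNDS AND THE CASE OF ONE ATTRIBUTE:

If two concepts are disjoint, a good decision reveals which of them is the true one.

**LEMMA 9:**

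Let disjoint concepts $R_0,R_1\in F_r$ carry distributions $\nu_0,\nu_1$ whose $k$-marginals are within $\varepsilon$ of each other. Then $n_k(r,\delta)\ge1/(2\varepsilon)$. If $\varepsilon=0$, then $n_k(r,\delta)=\infty$.

PROOF:

Suppose $n$ rounds suffice. Mix $(\nu_0+\nu_1)/2$ with a little of the uniform distribution. For any $\zeta>0$, this gives a $\pi$ with full support whose conditional distributions on $R_0$ and $R_1$ are within $\zeta$ of $\nu_0$ and $\nu_1$.

Couple the two learning phases round by round. The laws of the named item are then within $n(\varepsilon+2\zeta)$. The probabilities that it lies in $R_0$ differ by at least $1-2\delta\ge1/2$. Let $\zeta\to0$.

\* \* \* \*

PROOF of the lower bounds in theorem 1:

We construct distributions over the range of $\varphi$. They are carried to $A^r$ by choosing one preimage of each value.

(i) Take the uniform distributions on $\{z\in\Gamma^r:\sum z_i=g\}$ for two different values of $g$. Both have uniform $(r-1)$-marginals, so Lemma 9 applies with $\varepsilon=0$.

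(ii) We first hide an empty block of attributes. Let $m=8k^2$. Let $U_t$ be the uniform distribution on the words in $\{0,1\}^m$ with $t$ ones. The probability under $U_t$ of any assignment to at most $k$ positions is a polynomial in $t$ of degree at most $k$.

On the $k+2$ nodes $0,\,1,\,8\cdot1^2,\dots,8k^2$, take weights $\lambda_t$ proportional to $1/\prod_{t'\ne t}(t-t')$, normalized by $\lambda_0=1$. These weights annihilate all polynomials of degree at most $k$. Their signs alternate, so $\lambda_1<0<\lambda_8$. Moreover,
$$|\lambda_{8j^2}|=\frac1{8j^2-1}\prod_{\substack{1\le l\le k\\ l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac{1}{8j^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{7j^2}.$$
Hence the sum $\gamma$ of the positive weights other than $\lambda_0$ lies in $(0,1/2)$.

Write $\equiv$ for equality of all $k$-marginals of two measures. Separating the signs in $\sum_t\lambda_tU_t\equiv0$ gives distributions $P,Q$ on the nonzero words with
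$$U_0+\gamma P\equiv(1+\gamma)Q .$$

Now form $L=2\lfloor r/(16k^2)\rfloor\ge2$ blocks of $m$ attributes, and fix the remaining attributes at 0. The **depth** of a nonzero word is the index of its last nonzero block. The nonzero words of even depth and those of odd depth form disjoint sets, each closed under maximum. They therefore give disjoint concepts.

Let $D_j$ fill the first $j$ blocks independently according to $P$, and leave the others empty. Let $D'_j$ be the same, with $Q$ in block $j$. Both produce words of depth $j$, and
$$D_j+\gamma D_{j+1}\equiv(1+\gamma)D'_{j+1}. \tag{3}$$

Let $\mu$ be the distribution proportional to $\sum_{j=1}^L\gamma^jD_j$. Apply (3) to the pairs of terms $(1,2),(3,4),\dots,(L-1,L)$. This gives a distribution $\nu_0\equiv\mu$ on words of even depth.

Alternatively, drop the last term of $\mu$ and renormalize. This moves $\mu$ by at most $\gamma^{L-1}$. Keep $D_1$, and apply (3) to the pairs $(2,3),\dots,(L-2,L-1)$. This gives a distribution $\nu_1$ on words of odd depth.

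The $k$-marginals of $\nu_0$ and $\nu_1$ are within $2^{1-L}$. By Lemma 9,
$$n_k(r,\delta)\ge2^{L-2}\ge2^{\,r/(8k^2)-4}.$$

\* \* \* \*

It remains to say when the second attribute is needed. Call an operation **symmetric** if its value does not depend on the order of its arguments. The following adapts the argument of Kun et al. [2012] relating such operations to linear programming.

**THEOREM 3:**

For a relational hypothesis space, $n_1(r,\delta)$ is finite for all $r$ and $\delta$ if and only if $\mathbf A$ has symmetric operations of every arity.

PROOF:

"only if": Suppose there is no symmetric $m$-ary operation. Index $r=|A|^m$ attributes by $A^m$, so that items are functions $A^m\to A$. Then $T_m$ and the set of all symmetric functions are disjoint concepts.

On the first, choose a projection uniformly at random. On the second, choose for each multiset of arguments one of its $m$ entries uniformly at random. The 1-marginals agree, and Lemma 9 applies.

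"if": For a concept $R$, let $\Pi(R)$ be the rational polytope of the vectors of 1-marginals of distributions on $R$. If several of these polytopes intersect, they share a rational point. For a suitable $m$, each of the concepts then contains a list of $m$ items with exactly these frequencies. A symmetric $m$-ary operation maps all the lists to the same item, which is common to the concepts.

There are finitely many polytopes for each $r$. By compactness there is $\eta>0$ such that, for any point, the polytopes within $\eta$ of it have a common point. The individual estimates the 1-marginals to within $\eta$. He names an item common to all concepts whose polytopes are within $\eta$ of the estimate.

\* \* \* \*

## 9. DISCUSSION:

In a relational hypothesis space, the perception needed for one good decision is one attribute, two attributes, or all of them. Raising a fixed bound above two changes neither whether the task is possible nor whether polynomially many examples suffice. Schlag found that attention should be spread over all unresolved attributes when the concepts are conjunctions. Here, spreading it evenly over all pairs achieves a polynomial bound whenever any procedure with bounded perception does.

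Learning from a few attributes per example was developed under the name "restricted focus of attention" by Ben-David and Dichterman [1998] and Birkendorf et al. [1998]. For threshold concepts under the uniform distribution, see De et al. [2014] and Diakonikolas and Kane [2019]. Learning relational spaces with full perception is studied by Idziak et al. [2010]. In all this work the goal is to learn the concept. Kleinberg and Mullainathan [2024] stress, in a different model with fully observed examples, that producing a member can be much easier than identifying the set.

The closest mathematical precedents come from constraint satisfaction. The phrase "ability to count" is due to Feder and Vardi [1998]. The possibility of a good decision in the absence of counting follows fairly directly from the theory of local consistency (Barto and Kozik [2014], Kozik [2021], Brady [2022]). The exponential upper bound adds only a search for an empty range of frequencies, a device familiar from Zwick [1998].

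The lower bound in case (ii) uses a standard construction for hiding a disjunction from low-order marginals (Špalek [2008], Bogdanov et al. [2016]). Its layers are related to the odd-max-bit function (Beigel [1994], Thaler [2016]) and to the Horn instances of Guruswami and Zhou [2012].

The principal contribution is case (iii), proved through Lemmas 2 to 8. Its hypothesis, omitting types 1, 2 and 5, is known as congruence join-semidistributivity. The same condition was put forward by Larose and Tesson [2009] for definability in linear Datalog. It also arises in the study of approximation with polynomial loss (Dalmau and Krokhin [2013], Dalmau et al. [2019]). Those problems concern a given list of constraints of bounded arity. In our problem the relation is unknown and has arity $r$, and one item must serve for all relations compatible with the data. We neither use nor claim results on those problems.

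The results have several limits. We count examples and give no polynomial bound on the time needed to compute $u(\mu)$. The exponent $C$ produced by Lemma 8 grows very quickly with $|A|$. Theorem 3 says when one attribute suffices, but not when polynomially many examples then suffice. Finally, an individual who cannot set the attributes may wait for the item $u$ to be presented, as in Schlag's decision phase. It will eventually appear, since $\pi$ has full support, but we give no bound on the wait.

## REFERENCES to related papers:

Baker K., Pixley A., "Polynomial interpolation and the Chinese remainder theorem for algebraic systems", Math. Z. 143 (1975).

Barto L., Kozik M., "Constraint satisfaction problems solvable by local consistency methods", J. ACM 61 (2014).

Beigel R., "Perceptrons, PP, and the polynomial hierarchy", Computational Complexity 4 (1994).

Ben-David S., Dichterman E., "Learning with restricted focus of attention", J. Comput. System Sci. 56 (1998).

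Birkendorf A., Dichterman E., Jackson J., Klasner N., Simon H. U., "On restricted-focus-of-attention learnability of Boolean functions", Machine Learning 30 (1998).

Bodnarchuk V., Kaluzhnin L., Kotov V., Romov B., "Galois theory for Post algebras I, II", Cybernetics 5 (1969).

Bogdanov A., Ishai Y., Viola E., Williamson C., "Bounded indistinguishability and the complexity of recovering secrets", CRYPTO (2016).

Brady Z., "Notes on CSPs and Polymorphisms", arXiv:2210.07383 (2022).

Dalmau V., Kozik M., Krokhin A., Makarychev K., Makarychev Y., Opršal J., "Robust algorithms with polynomial loss for near-unanimity CSPs", SIAM J. Comput. 48 (2019).

Dalmau V., Krokhin A., "Robust satisfiability for CSPs: hardness and algorithmic results", ACM Trans. Comput. Theory 5 (2013).

De A., Diakonikolas I., Feldman V., Servedio R., "Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces", J. ACM 61 (2014).

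Diakonikolas I., Kane D., "Degree-d Chow parameters robustly determine degree-d PTFs (and algorithmic applications)", STOC (2019).

Feder T., Vardi M., "The computational structure of monotone monadic SNP and constraint satisfaction", SIAM J. Comput. 28 (1998).

Geiger D., "Closed systems of functions and predicates", Pacific J. Math. 27 (1968).

Guruswami V., Zhou Y., "Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set", Theory of Computing 8 (2012).

Hobby D., McKenzie R., "The Structure of Finite Algebras", Contemporary Mathematics 76, AMS (1988).

Idziak P., Marković P., McKenzie R., Valeriote M., Willard R., "Tractability and learnability arising from algebras with few subpowers", SIAM J. Comput. 39 (2010).

Jovanović J., Marković P., McKenzie R., Moore M., "Optimal strong Mal'cev conditions for congruence meet-semidistributivity in locally finite varieties", Algebra Universalis 76 (2016).

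Kleinberg J., Mullainathan S., "Language generation in the limit", NeurIPS (2024).

Kozik M., "Solving CSPs using weak local consistency", SIAM J. Comput. 50 (2021).

Kun G., O'Donnell R., Tamaki S., Yoshida Y., Zhou Y., "Linear programming, width-1 CSPs, and robust satisfaction", ITCS (2012).

Larose B., Tesson P., "Universal algebra and hardness results for constraint satisfaction problems", Theoret. Comput. Sci. 410 (2009).

Schlag K., "Bounded Perception and Learning how to Decide", Discussion Paper 972, Center for Mathematical Studies in Economics and Management Science, Northwestern University (1991).

Špalek R., "A dual polynomial for OR", arXiv:0803.4516 (2008).

Szendrei Á., "A survey on strictly simple algebras and minimal varieties", in Universal Algebra and Quasigroup Theory, Heldermann (1992).

Thaler J., "Lower bounds for the approximate degree of block-composed functions", ICALP (2016).

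Valeriote M., "A subalgebra intersection property for congruence distributive varieties", Canad. J. Math. 61 (2009).

Yoshida Y., "Bounded-width CSPs are testable with sublinear queries in the bounded-degree model", arXiv:2612.05371 (2026).

Zhuk D., "Strong subalgebras and the constraint satisfaction problem", J. Mult.-Valued Logic Soft Comput. 36 (2021).

Zwick U., "Finding almost-satisfying assignments", STOC (1998).
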